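# EXACT SOLUTION OF $P_*(\kappa)$-HORIZONTAL LINEAR COMPLEMENTARITY PROBLEMS IN $n^{O(1)}\sqrt{1+\kappa^*}$ FULL-STEP INTERIOR-POINT ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose an algorithm, built from short runs of a full-step feasible interior-point method, that solves a $P_*(\kappa)$-horizontal linear complementarity problem of order $n$ exactly or reports that it has no solution. It needs $n^{O(1)}\sqrt{1+\kappa^*}$ iterations and operations, where $\kappa^*\le\kappa$ is the handicap optimized over all positive row scalings. The bound contains no accuracy, initial gap, encoding length or condition number. Operations on real numbers have unit cost and include exponentials and logarithms. With the four arithmetic operations and comparisons alone, we prove the bound $n^{O(1)}\sqrt{1+\kappa}$. The recent polynomial-time algorithm for maximum-norm contractions is used as a subroutine, and the exponent of $n$ is large.

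**Keywords.** Horizontal linear complementarity problem; Interior-point method; Optimized handicap; Real-number complexity.

## 1. INTRODUCTION

Let $Q,R\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, with $n\ge2$. The horizontal linear complementarity problem (HLCP) asks for $(x,s)$ with

$$Qx+Rs=q,\qquad xs=0,\qquad (x,s)\ge0, \tag{P}$$

where vectors are multiplied coordinatewise. It includes the standard problem (LCP) and the optimality conditions of linear optimization (LO) and convex quadratic optimization; see [2]. For $K\ge1$, put

$$\Phi_K(\pi):=\sum_i\max\{K\pi_i,\pi_i\}.$$

Problem (P) is a $P_*(\kappa)$-HLCP if $\Phi_{1+4\kappa}(uv)\ge0$ whenever $Qu+Rv=0$. The least such $\kappa\ge0$ is the *handicap*. Following E.-Nagy and Végh [4], the *optimized handicap* $\kappa^*$ is the infimum of the $\kappa\ge0$ for which some vector $d>0$ satisfies $\Phi_{1+4\kappa}(duv)\ge0$ whenever $Qu+Rv=0$.

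Kojima et al. [10] introduced interior-point methods (IPMs) for this class. Miao [14] obtained $O((1+\kappa)\sqrt n)$ iterations per digit of accuracy, and Wang et al. [17] did so with full-Newton steps. Zhang et al. [18, Theorem 3.6] gave the bound

$$O\Big((3+4\kappa)\sqrt n\,\log\frac{n\mu^0}{\varepsilon}\Big)$$

for an $\varepsilon$-solution of (P), using a kernel function with linear growth and a nearly central starting point with parameter $\mu^0$. Recently, Ma, Végh and Vladu [12] reduced the cost per digit to $O(\min\{\sqrt n(1+\kappa),n^{9/8}\sqrt{1+\kappa}\})$. For rational data of length $L$, the algorithm of [4] is polynomial in $n$, $L$ and $\kappa^*$, and it is noted in [12] that its dependence on $\kappa^*$ can be lowered to $\sqrt{1+\kappa^*}$.

All these bounds grow with $\log(1/\varepsilon)$ or with $L$. For LO, Vavasis and Ye [16] replaced this factor by one depending on a condition number of the matrix. Allamigeon et al. [1] showed that following a single central path can take exponentially many steps. A strongly polynomial algorithm for LO has since been found; see [19].

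In this paper, we remove the factor for every $P_*(\kappa)$-HLCP while keeping the square root of the optimized handicap. Theorem 3.8 gives an exact solution in $n^{O(1)}\sqrt{1+\kappa^*}$ operations, without a starting point, an interior-point condition or knowledge of $\kappa^*$. An *operation* is an arithmetic operation, comparison, exponential or logarithm on real numbers. Without the last two, we obtain the same bound with $\kappa$ in place of $\kappa^*$. This improves on [12, 18] once the number of digits exceeds a fixed polynomial in $n$. For moderate accuracy and $\kappa^*$ close to $\kappa$, the earlier bounds remain better.

The method has three parts.

- A short IPM run on a rescaled problem tells, for the largest coordinates of the rescaled solution, whether $x_i$ or $s_i$ is positive. Labels that need only be right on such a top layer appear in OpenAI's work on mean-payoff games [15].
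- We search over the scalings with OpenAI's algorithm for contractions, as presented by Fearnley [5]. The range of the search is compressed by the decomposition of Frank and Tardos [6].
- When the search fails, we find a subproblem on which it fails and whose solution we know. This device comes from complexity theory; see [7]. The solution reveals a new order of magnitude or a defect of the row scaling, and we show that each can happen only polynomially often.

Learning a row scaling from failed IPM runs is the idea of [4], and rescaling from pairwise estimates follows [3]. The square-root dependence of path following is due to [12]; we give a separate argument because we need certificates of failure.

Section 2 presents the algorithm and Section 3 analyzes it. Section 4 gives two examples, and Section 5 contains concluding remarks.

Throughout, $e$ is the all-one vector, $\|\cdot\|$ is the maximum norm, and logarithms have base 2. The function $\Phi_K$ is increasing, positively homogeneous and subadditive. We often use the following immediate fact, for $\pi\in\mathbb R^m$ and $E\ge0$:

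$$\Phi_K(\pi)\ge0,\quad \pi\le Ee,\quad \pi_i\le E-F\ \text{ for some } i\qquad\Longrightarrow\qquad F\le KmE. \tag{1.1}$$

## 2. THE ALGORITHM FOR $P_*(\kappa)$-HLCP

Until Section 3.6, we consider the LCP

$$s=Mx+h,\qquad xs=0,\qquad (x,s)\ge0,$$

where $M$ is a $P$-matrix, that is, all its principal minors are positive. Equivalently, $u\,(Mu)$ has a positive entry for every $u\ne0$. Such an LCP has exactly one solution, and principal submatrices and Schur complements of $M$ are $P$-matrices [2]. We assume that a number $0\le\kappa<4^n$ is given such that, for some *unknown* $d^*>0$,

$$\Phi_{1+4\kappa}\big(d^*u\,(Mu)\big)\ge0\qquad\text{for all }u. \tag{2.1}$$

We put $K:=4n^3(1+4\kappa)$, $\beta:=28Kn$ and $\rho:=\beta^8$.

### 2.1. The auxiliary central path and the search directions

Let $\mathcal A\subset\mathbb R^k\times\mathbb R^k$, with $1\le k\le n$, be a $k$-dimensional affine space whose direction space $W$ has a finite handicap. We call $(u,v)\in W$ a *witness* if $\Phi_K(uv)<0$.

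Since $W$ contains no nonzero vector $(u,-u)$, the space $\mathcal A$ contains exactly one point $\bar z=(\bar x,-\bar x)$. If $\bar z=0$, Algorithm 1 below simply returns $\sigma=e$. Otherwise, we multiply $\mathcal A$ by a positive number so that $\|\bar z\|=1$.

In the spirit of the artificial problems of [10], we introduce an HLCP of order $N:=3k$ in the variables $X=(x',a,b)$ and $S=(s',a',b')$. Its linear constraints are

$$y:=(x'-a,\ s'-b)\in\mathcal A,\qquad a'=\rho e-s'+b,\qquad b'=\rho e-x'. \tag{2.2}$$

If two solutions of (2.2) differ by $(\Delta X,\Delta S)$ and their points $y$ differ by $(u,v)$, then

$$uv=\Delta x'\Delta s'+\Delta a\,\Delta a'+\Delta b\,\Delta b',\qquad\text{and hence}\qquad \Phi_K(\Delta X\Delta S)\ge\Phi_K(uv). \tag{2.3}$$

This holds for every $K\ge1$, so (2.2) has a finite handicap too. A strictly feasible point is

$$X^0=(\tfrac\rho2e+\bar x,\ \tfrac\rho2e,\ \rho e),\qquad S^0=(\rho e-\bar x,\ \rho e+\bar x,\ \tfrac\rho2e-\bar x).$$

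Given a strictly feasible $(X,S)$, a target $\mu>0$ and a vector $t>-e$, define $U=U(t)$ and $V=V(t)$ by

$$(X+XU,\ S+SV)\ \text{satisfies (2.2)},\qquad U+(e+t)V=r:=\frac{\mu e}{XS}-e. \tag{2.4}$$

This square system is nonsingular, because a nonzero solution of its homogeneous version would give $0\ne\Delta X\Delta S\le0$. The choice $t=0$ gives the Newton direction, and a fixed point $t=U(t)$ leads exactly to $XS=\mu e$. To *test* $t$ means to solve (2.4) and check whether the resulting change of $y$ is a witness.

Let $\theta$ be the largest power of 2 not exceeding $1/(48\sqrt{KN^3})$.

**Algorithm 1: A short full-step IPM.** The algorithm stops as soon as it finds a witness.

1. Set $(X,S):=(X^0,S^0)$ and $\mu:=\rho^2/2$.
2. For $\bar\mu=\rho$ and then for $\bar\mu=1/\rho$, do the following.
   - While $\mu>\bar\mu$:
     - set $\mu:=\max\{(1-\theta)\mu,\bar\mu\}$ and $t:=0$, and test $t$;
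     - repeat $\log(1/\theta)$ times: put $t':=U(t)$, test $t'$ and the $2N$ points $(t'_1,\dots,t'_{l-1},\pm\frac12,t_{l+1},\dots,t_N)$, and set $t:=t'$;
     - take the full step $X:=X+XU(t)$, $S:=S+SV(t)$.
   - Record the iterate, and check whether $y-\bar z$ is a witness.
3. Select the second recorded iterate if it satisfies $\|(a,b)\|\le\beta/\rho^2$, and the first one otherwise.
4. For the selected iterate, return $\sigma_i:=1$ if $x'_i\ge s'_i$, and $\sigma_i:=-1$ otherwise.

We write $y^1$ and $y^2$ for the points $y$ of the two recorded iterates.

### 2.2. Searching over the scalings

We use the following result, due to OpenAI.

**Theorem 2.1** ([5, Theorem 4.1]). *There is a deterministic algorithm that, given rationals $\lambda,\epsilon\in(0,1)$ and query access to a map $g:[0,1]^k\to[0,1]^k$ with $\|g(p)-g(p')\|\le\lambda\|p-p'\|$ for all $p,p'$, finds $p$ with $\|g(p)-p\|\le\epsilon$. Its number of queries and its running time are polynomial in $k$ and the encoding lengths of $\lambda$ and $\epsilon$.*

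**Lemma 2.2.** *Let a positive integer $\Gamma$ and an oracle $\sigma:\mathbb Q^k\to\{\pm1\}^k$ be given. With a number of queries and operations polynomial in $k$ and $\log\Gamma$, one can compute $\hat p\in\mathbb Q^k$ with the following property. Let $\emptyset\ne I\subset\{1,\dots,k\}$, let $\sigma_i^*\in\{\pm1\}$ and $|\gamma_i|\le\Gamma$ for $i\in I$, and put $f(p):=\max_{i\in I}(\gamma_i-\sigma_i^*p_i)$. Suppose that every query $p$ satisfies*

$$\sigma_i(p)=\sigma_i^*\quad\text{for all } i\in I \text{ with }\gamma_i-\sigma_i^*p_i\ge f(p)-2. \tag{2.5}$$

*Then $\sigma_i^*\hat p_i>0$ for all $i\in I$.*

*Proof.* Put $H=2\Gamma+2$ and $\lambda=H/(H+1)$. We run the algorithm of Theorem 2.1, rescaled to $[-H,H]^k$, with tolerance $1-\lambda$. At a query $p$, let $g_i(p)$ be the point nearest to $\lambda(p_i+\sigma_i(p))$ in

$$\bigcap_{p'}\big[\,g_i(p')-\lambda\|p-p'\|,\ g_i(p')+\lambda\|p-p'\|\,\big],$$

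where $p'$ runs over the earlier queries. By induction, these intervals meet pairwise and have their centers in $[-H,H]$. Thus $g(p)$ exists and lies in the cube, and $g$ is $\lambda$-Lipschitz on the queries.

At every stage, the answers extend to a $\lambda$-contraction of the cube: use McShane's formula [13], namely $\min_{p'}(g_i(p')+\lambda\|p-p'\|)$, and truncate to $[-H,H]$. The algorithm therefore stops within its bounds. Its output $\hat p$ is valid for every such extension. So, after one more query at $\hat p$, we have $\|g(\hat p)-\hat p\|\le1-\lambda$.

We claim that every query satisfies

$$\sigma_i^*g_i(p)\ge\lambda(\gamma_i-f(p)+1),\qquad i\in I.$$

By (2.5), the number $\sigma_i^*\lambda(p_i+\sigma_i(p))$ is at least the right side. By induction, so is each $\sigma_i^*g_i(p')+\lambda\|p-p'\|$, because $f$ is 1-Lipschitz. Since $\sigma_i^*g_i(p)$ is at least the minimum of these numbers, the claim follows.

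Let $i$ attain $f(\hat p)$. The claim gives $\sigma_i^*\hat p_i+1-\lambda\ge\lambda(\sigma_i^*\hat p_i+1)$, that is, $\sigma_i^*\hat p_i\ge H-1$. Hence $f(\hat p)\le\Gamma-H+1$, and $\sigma_j^*\hat p_j\ge\gamma_j-f(\hat p)\ge1$ for all $j\in I$. □

The next lemma replaces arbitrary real exponents by integers of polynomial length. For $p,P\in\mathbb R^k$, we write $p_{-i}=-p_i$ and $P_{-i}=-P_i$.

**Lemma 2.3.** *Let $c\in\mathbb R^m$ with $c_1=1$. In $(mn)^{O(1)}$ operations, one can compute $\tilde c\in\mathbb Z^m$ of length $(mn)^{O(1)}$, with $\tilde c_1\ge1$, such that the following holds. For every $p\in\mathbb R^k$ with $k\le n$, one can compute in $(mn)^{O(1)}$ operations a vector $P=P(p)\in\mathbb R^k$ satisfying*

$$p_i-p_j\le w^T\tilde c\quad\Longrightarrow\quad P_i-P_j\le w^Tc$$

*for all $i,j\in\{\pm1,\dots,\pm k\}$ and all $w\in\mathbb Z^m$ with $\|w\|\le4$.*

*Proof.* We first decompose $c$ as in [6]. By [11, Proposition 1.39], for $\bar c\in\mathbb Q^m$ and rational $\epsilon\in(0,1)$, one finds in polynomial time $v\in\mathbb Z^m$ and an integer $1\le g\le2^{m(m+1)/4}\epsilon^{-m}$ with $\|g\bar c-v\|\le\epsilon$.

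Put $\epsilon=1/(20mn)$ and $c^1=c$. While $c^l\ne0$, approximate $c^l/\|c^l\|$ to polynomially many bits by bisection, and apply this result with $\epsilon/2$. We obtain $g_l$ and $v^l$ such that, for $\Lambda_l:=\|c^l\|/g_l$, the vector $c^{l+1}:=c^l-\Lambda_lv^l$ has norm at most $\epsilon\Lambda_l$. By integrality, $\|v^l\|=g_l$, and $c^{l+1}$ vanishes wherever $c^l$ vanishes or has largest modulus. After $r\le m$ steps,

$$c=\sum_{l=1}^r\Lambda_lv^l,\qquad g_{l+1}\Lambda_{l+1}\le\epsilon\Lambda_l.$$

Define $\tilde\Lambda_r=1$, $\tilde\Lambda_l=g_{l+1}\tilde\Lambda_{l+1}/\epsilon$ and $\tilde c=\sum_l\tilde\Lambda_lv^l$.

Call $\alpha\in\mathbb Z^r$ a *digit vector* if $|\alpha_l|\le4mg_l$ for all $l$. Each $w$ in the statement gives the digit vector $\alpha_l=w^Tv^l$, with $\alpha^T\Lambda=w^Tc$ and $\alpha^T\tilde\Lambda=w^T\tilde c$. If $\alpha$ is a sum of at most $2n$ digit vectors, then

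$$\sum_{l'>l}|\alpha_{l'}|\Lambda_{l'}\le8mn\frac{\epsilon}{1-\epsilon}\Lambda_l<\Lambda_l,$$

and likewise for $\tilde\Lambda$. Thus $\alpha^T\Lambda$ and $\alpha^T\tilde\Lambda$ both have the sign of the first nonzero entry of $\alpha$. In particular, $\tilde c_1\ge1$, and both forms order the digit vectors lexicographically.

Given $p$, find by binary search the least digit vector $\alpha^{ij}$ with $p_i-p_j\le(\alpha^{ij})^T\tilde\Lambda$, whenever one exists. Consider the inequalities $\pi_i-\pi_j\le(\alpha^{ij})^T\Lambda$ in $2k$ unknowns. Along a simple cycle, the numbers $(\alpha^{ij})^T\tilde\Lambda$ have a nonnegative sum, and hence so do the numbers $(\alpha^{ij})^T\Lambda$. The Bellman–Ford algorithm therefore finds a solution $\pi$. Since $\alpha^{-j,-i}=\alpha^{ij}$, the vector $P_i=(\pi_i-\pi_{-i})/2$ is also a solution, and it has the required property. □

### 2.3. The generic algorithm

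**Subproblems.** Let $0\le k\le n$ and $J\subset\{k+1,\dots,n\}$. In the *subproblem* $(k,J)$, we impose $s_j=0$ for $j\in J$ and $x_j=0$ for the other $j>k$, and we drop the sign constraints for $j>k$. Eliminating these pairs leaves a $P$-matrix LCP of order $k$, so the solution is unique. For $k\ge1$, it is also the solution of one of the *children* $(k-1,J)$ and $(k-1,J\cup\{k\})$.

**Trials.** The algorithm keeps a list $\mathcal L$ of real numbers and weights $d_i=2^{\delta_i}$. A *trial* on $(k,J)$ applies Lemma 2.3 to $c=(1,\delta/2,\mathcal L)$, and then Lemma 2.2 with $\Gamma=\sum_l|\tilde c_l|$. A query $p$ is answered by running Algorithm 1 on the equations of the subproblem, written in the variables

$$\hat x_i=\sqrt{d_i}\,2^{-P_i}x_i,\qquad \hat s_i=\sqrt{d_i}\,2^{P_i}s_i,\qquad i\le k,\quad P=P(p). \tag{2.6}$$

Finally, the trial sets $s_i=0$ if $\hat p_i>0$ and $x_i=0$ otherwise, and solves the remaining nonsingular linear system. It *succeeds* if the result solves the subproblem. For $k=0$, only the linear system is solved, and the trial succeeds.

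After undoing (2.6) and restoring the eliminated pairs, whose products vanish, a witness becomes a vector $u\in\mathbb R^n$ with

$$\Phi_K\big(du\,(Mu)\big)<0. \tag{2.7}$$

**Weights.** Lemma 3.4 turns (2.7) into a *cut*, an inequality $\delta_i-\delta_j\le\varphi$ that the current weights violate. We store it as an arc from $j$ to $i$ of length $\varphi$. We also keep a number $\omega$, initially 1, and reset it to $|\varphi|$ whenever a cut with $|\varphi|>2\omega$ arrives. Every ordered pair of distinct indices is joined by an additional arc of length $2n\omega$. With $D_{ji}$ denoting the distance from $j$ to $i$, we use

$$\delta_i:=\frac1n\sum_{l=1}^nD_{li}. \tag{2.8}$$

**Algorithm 2: Exact solution.** Start with an empty list $\mathcal L$ and no cuts, and repeat the following *round*. Whenever a witness is found, store its cut and begin a new round.

1. Compute $\delta$ by (2.8). Run the trial on $(n,\emptyset)$, and stop if it succeeds.
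2. Starting from $(n,\emptyset)$, move to a child on which the trial fails, as long as there is one.
3. Both children of the current subproblem $(k,J)$ are now solved. Obtain its solution $z^*=(x^*,s^*)$ from theirs.
4. For each run of Algorithm 1 in the failed trial on $(k,J)$, check whether $\bar z-z^*$, $y^1-z^*$ or $y^2-z^*$ is a witness, with $z^*$ written in the variables of that run.
5. Append to $\mathcal L$ the numbers $\log(x_i^*+s_i^*)$ for all $i\le k$ with $x_i^*+s_i^*>0$.

## 3. ANALYSIS OF THE ALGORITHM

We first study one run of Algorithm 1. We then show that every unsuccessful round yields new information, bound the number of rounds, and return to problem (P).

### 3.1. Feasibility of the full step

**Lemma 3.1.** *Until a witness is found, the iterates of Algorithm 1 are strictly feasible and satisfy $\|XS/\mu-e\|\le\theta$. The algorithm takes $O(n^3\sqrt{1+\kappa}\,\log(n+\kappa))$ full steps and $n^{O(1)}\sqrt{1+\kappa}$ operations.*

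*Proof.* Initially, $\|XS/\mu-e\|\le4/\rho\le\theta$. Suppose that the bound holds before a $\mu$-update. Then $\|r\|\le2\theta$ in (2.4).

Let $t$ pass its test, with $\|t\|\le\frac12$. By (2.4), we have $U_iV_i\le r_i^2/(4(1+t_i))\le2\theta^2$. The entries of $XS$ differ by a factor of at most $3/2$, so (2.3) and (1.1) give $U_iV_i\ge-3KN\theta^2$. Therefore

$$U_i^2+(1+t_i)^2V_i^2=r_i^2-2(1+t_i)U_iV_i\le13KN\theta^2,$$

and

$$\|U(t)\|\le\frac1{12N},\qquad\|V(t)\|\le\frac1{6N}. \tag{3.1}$$

By induction, all tested points have norm at most $\frac12$, and the full step preserves positivity.

Now regard $U_i$ as a function $f(\tau)$ of one coordinate $\tau=t_l$. By Cramer's rule, it is a quotient of two affine functions. The denominator has no zero for $\tau>-1$, so it is proportional to $1+\gamma\tau$ with $0\le\gamma\le1$. For $|\tau|,|\tau'|\le\frac12$, it follows that

$$|f(\tau)-f(\tau')|=\frac{(1-\gamma^2/4)\,|\tau-\tau'|}{(1+\gamma\tau)(1+\gamma\tau')}\,\big|f(\tfrac12)-f(-\tfrac12)\big|\le3|\tau-\tau'|\,\big|f(\tfrac12)-f(-\tfrac12)\big|.$$

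Pass from $t$ to $t'=U(t)$ one coordinate at a time, and use (3.1) at the $2N$ tested points. This gives $\|U(t')-U(t)\|\le\frac12\|t'-t\|$. After $\log(1/\theta)$ repetitions, $\|U(t)-t\|\le\theta/(12N)$. The new products are

$$XS(e+U)(e+V)=\mu e+XS(U-t)V,$$

so the proximity bound is restored.

There are $O(\theta^{-1}\log\rho)$ full steps, each using $O(N\log(1/\theta))$ linear systems. Here $\theta^{-1}=O(n^3\sqrt{1+\kappa})$, and both logarithms are $O(\log(n+\kappa))=O(n)$. □

### 3.2. Correctness of the signs

**Lemma 3.2.** *Suppose that $\bar z\ne0$ and that Algorithm 1 returns $\sigma$. Let $z^*=(x^*,s^*)\in\mathcal A$ satisfy $z^*\ge0$ and $x^*s^*=0$, and put $\nu=\|z^*\|$. If none of $\bar z-z^*$, $y^1-z^*$ and $y^2-z^*$ is a witness, then $\sigma_i=\operatorname{sign}(x_i^*-s_i^*)$ whenever $x_i^*+s_i^*\ge\nu/16$.*

*Proof.* We apply (1.1) four times. For later use, we only use the weaker conclusion $F\le2KnE$.

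(a) The products of $\bar z-z^*$ are $\bar x_i(x_i^*-s_i^*)-\bar x_i^2\le\nu-\bar x_i^2$. Taking $E=\max\{\nu,1/\beta\}$ and $F=1$, we obtain $\nu>1/\beta$.

(b) A point of $\mathcal A$ of norm at most $\rho/2$ lifts to a nonnegative solution of (2.2): take its positive part as $(x',s')$ and its negative part as $(a,b)$. The lift has $a',b'\ge\frac\rho2e$. For the lift of $\bar z$, the three products belonging to an index $i$ sum to at most $\rho$. The products of a recorded iterate are at most $2\mu$. By (2.3), the $i$-th product of $y-\bar z$ is thus at most

$$6\mu+\rho-\tfrac\rho2(a_i+b_i),$$

where $a$ and $b$ belong to the iterate. Taking $E=7\rho$ gives $\|(a,b)\|\le\beta$ at both recorded iterates. By (2.2), we also get $\|y^1\|,\|y^2\|\le\rho$.

(c) Suppose that $\nu\le\rho/2$. The lift of $z^*$ has zero products, so the $i$-th product of $y^2-z^*$ is at most $6/\rho-\frac\rho2(a_i+b_i)$. Taking $E=6/\rho$ gives $\|(a,b)\|\le\beta/\rho^2$, and the second iterate is selected.

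Consequently, the selected iterate satisfies $\|(a,b)\|\le\xi:=\beta\mu/\rho$. Moreover, either $\mu=1/\rho$, or $\mu=\rho$ and $\nu>\rho/2$. In both cases, $\xi\le\beta^{-3}\sqrt\mu$.

(d) Let $y=(x,s)$ belong to the selected iterate. Then $y\ge-\xi e$ and $x_is_i\le\max\{x_i's_i',\xi^2\}\le2\mu$. Hence all products of $y-z^*$ are at most $E:=2\mu+\xi\nu$.

Suppose that $x_i^*>0$ but $\sigma_i=-1$. Then $s_i\ge\sqrt{\mu/2}-\xi\ge\sqrt\mu/2$, so the $i$-th product is at most $E-x_i^*\sqrt\mu/2$. In both cases above,

$$\frac{x_i^*}{\nu}\le4Kn\sqrt\mu\Big(\frac2\nu+\frac\beta\rho\Big)\le\frac{12Kn\beta}{\sqrt\rho}\le\beta^{-2}<\frac1{16}.$$

The case $s_i^*>0$, $\sigma_i=1$ is symmetric. □

**Lemma 3.3.** *If a round reaches Step 5, then one of the appended numbers differs by more than 1 from every combination of the old entries of $\mathcal L$ with coefficients in $\{0,\pm1\}$.*

*Proof.* Let $I=\{i\le k:x_i^*+s_i^*>0\}$. This set is nonempty, since otherwise the trial would succeed for any $\hat p$. For $i\in I$, put

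$$\sigma_i^*=\operatorname{sign}(x_i^*-s_i^*),\qquad \alpha_i=\log(x_i^*+s_i^*)+\delta_i/2.$$

Then $\log(\hat x_i^*+\hat s_i^*)=\alpha_i-\sigma_i^*P_i$ in the variables (2.6).

Suppose that the assertion fails. Then there are vectors $w^i$ with entries in $\{0,\pm1\}$ such that $|\alpha_i-(w^i)^Tc|\le1$.Put $\gamma_i=(w^i)^T\tilde c$. Let $p$ be a query, and let $\gamma_i-\sigma_i^*p_i\ge f(p)-2$. For all $j\in I$, we have $\sigma_i^*p_i-\sigma_j^*p_j\le\gamma_i-\gamma_j+2\tilde c_1$. Lemma 2.3 gives

$$\sigma_i^*P_i-\sigma_j^*P_j\le(w^i-w^j)^Tc+2\le\alpha_i-\alpha_j+4.$$

Thus $\hat x_i^*+\hat s_i^*\ge\|\hat z^*\|/16$. No witness was found, so $\sigma_i(p)=\sigma_i^*$ by Lemma 3.2.

This proves (2.5). By Lemma 2.2, the point $z^*$ solves the final linear system of the trial. Hence the trial succeeded, a contradiction. □

### 3.3. From a witness to a cut

For $i\ne j$ and a set $J$ containing neither index, let $B$ be the $2\times2$ Schur complement of $M_{JJ}$ in the principal submatrix on $J\cup\{i,j\}$. Define

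$$\chi_{ij}(J):=\frac{B_{ij}^2}{\det B+B_{ii}B_{jj}}.$$

**Lemma 3.4.** *From a vector satisfying (2.7), one can compute in $n^{O(1)}$ operations indices $i\ne j$ and a set $J$ such that $\chi_{ij}(J)>0$ and $\varphi:=\log\big(4(1+4\kappa)/\chi_{ij}(J)\big)$ satisfies*

$$\delta_i-\delta_j>\varphi,\qquad \log d_i^*-\log d_j^*\le\varphi-1.$$

*Proof.* Let $v=Mu$ and $E=\max_ld_lu_lv_l>0$. By (2.7), some $i$ has $-d_iu_iv_i>KE/n$. Choose numbers $\tau_l>0$ as follows:

- $\tau_l=|v_l/u_l|$ if $u_lv_l\ne0$;
- $\tau_l=d_lv_l^2/E$ if only $u_l$ vanishes;
- $\tau_l=E/(d_lu_l^2)$ if only $v_l$ vanishes;
- $\tau_l=1$ if both vanish.

The vector $r=v+\tau u$ satisfies $r_i=0$ and $d_lr_l^2/\tau_l\le4E$ for all $l$. Put $G=(M+\operatorname{diag}\tau)^{-1}$. Since $u=Gr$,

$$\sqrt{KE/n}<\sqrt{d_i\tau_i}\,|u_i|\le2\sqrt E\sum_{l\ne i}\sqrt{\tau_i\tau_lG_{il}^2\,d_i/d_l}.$$

Hence some $j\ne i$ satisfies

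$$\tau_i\tau_jG_{ij}^2\,d_i/d_j>K/(4n^3)=1+4\kappa. \tag{3.2}$$

Let $l\notin\{i,j\}$. By Cramer's rule and the positivity of principal minors, $G_{ij}$ is a convex combination of two numbers: its value for $\tau_l=0$, and its value when row and column $l$ are deleted before inversion. Choose the alternative of larger modulus, and do this for each such $l$ in turn. Let $J$ be the set of those $l$ that were kept. Then (3.2) holds with $G=(B+\operatorname{diag}(\tau_i,\tau_j))^{-1}$.

For this matrix,

$$|G_{ij}|=\frac{|B_{ij}|}{\tau_i\tau_j+\det B+\tau_iB_{jj}+\tau_jB_{ii}}.$$

The arithmetic–geometric mean inequality gives

$$\max_{\tau_i,\tau_j>0}\tau_i\tau_jG_{ij}^2=\frac{B_{ij}^2}{4\big(\sqrt{\det B}+\sqrt{B_{ii}B_{jj}}\big)^2}\in\Big[\frac{\chi_{ij}(J)}8,\frac{\chi_{ij}(J)}4\Big].$$

Together with (3.2), this proves $\chi_{ij}(J)>0$ and the first inequality.

For the second, take the maximizing $\tau_i,\tau_j$, and let $u'$ be column $j$ of $G$. Then $u'_i(Bu')_i=-\tau_iG_{ij}^2$ and $u'_j(Bu')_j\le1/(4\tau_j)$. The matrix $B$ inherits (2.1), because the eliminated pairs have zero products. Hence $\tau_i\tau_jG_{ij}^2\,d_i^*/d_j^*\le(1+4\kappa)/4$, and so $\chi_{ij}(J)\,d_i^*/d_j^*\le2(1+4\kappa)$. □

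Every simple cycle of cuts therefore has length at least 1. A simple cycle containing an additional arc has length at least $2n\omega-2(n-1)\omega\ge2$. Thus (2.8) is well defined, and

$$C_{ij}:=D_{ij}+D_{ji}\ge1\qquad\text{for } i\ne j. \tag{3.3}$$

### 3.4. The number of rounds

Fix a data vector $\xi\in\mathbb R^\ell$ and an integer $T\ge2$. A number is *$T$-simple* if it equals $\log|f(\xi)/g(\xi)|$, where $f$ and $g$ are integer polynomials that do not vanish at $\xi$, have degree at most $T$, and each have absolute coefficient sum at most $2^T$. A sum of $m$ such numbers is $mT$-simple.

A finite sequence is *separated* if its sums over different index subsets differ by at least 1. This holds, for example, if the first term is at least 1 and each later term is at least twice its predecessor. The next lemma is a dimension count in the style of Siegel's lemma.

**Lemma 3.5.** *A separated sequence of $T$-simple numbers has length $O(\ell\log(\ell T))$, uniformly in $\xi$.*

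*Proof.* Let the terms be $\log|f_i(\xi)/g_i(\xi)|$ for $i=1,\dots,m$. The $2^m$ polynomials $\prod_{i\in J}f_i\prod_{i\notin J}g_i$ lie in a space of dimension at most $\Delta:=(mT+1)^\ell$, and have coefficient sums at most $2^{mT}$. Their moduli at $\xi$ differ pairwise by factors of at least 2.

Put $\eta=\lfloor(2^m-1)/\Delta\rfloor$, and suppose that $\eta\ge1$. We can choose $F_0,\dots,F_\Delta$ among these polynomials with $|F_{j+1}(\xi)|\ge2^\eta|F_j(\xi)|$. They are linearly dependent. By Cramer's rule, they satisfy a nontrivial integer relation whose coefficients have modulus at most $2^{mT\Delta}$. Evaluate this relation at $\xi$ and compare its last nonzero term with the others. We obtain $1\le2^{mT\Delta+1-\eta}$.

In all cases, then, $\eta\le mT\Delta+1$. Hence $2^m\le\Delta(mT\Delta+2)\le2(mT+1)^{2\ell+1}$, which gives the assertion. □

**Lemma 3.6.** *Under (2.1), Algorithm 2 finds the solution after $n^{O(1)}$ runs of Algorithm 1 and $n^{O(1)}$ further operations.*

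*Proof.* Take $\xi=(M,h,\kappa)$. The coordinates of a subproblem solution are, up to sign, quotients of minors of $[I,M,h]$. The number $\chi_{ij}(J)$ is a quotient of quadratic expressions in minors of $M$. Each $C_{ij}$ is a sum of at most $2n$ arc lengths. Hence the entries of $\mathcal L$ and all numbers $\varphi$, $\omega$ and $C_{ij}$ are $T$-simple for a single $T=n^{O(1)}$. Let $m_0=O(n^2\log n)$ be the bound from Lemma 3.5.

From each round that reaches Step 5, choose the number given by Lemma 3.3. These numbers form a separated sequence. There are therefore at most $m_0$ such rounds, and $\mathcal L$ has at most $nm_0$ entries.

The successive values of $\omega$ are also separated, so there are at most $m_0$ of them. Consider a period in which $\omega$ is constant. No distance increases during this period. In the formula for $\delta_i-\delta_j$ given by (2.8), every term $D_{li}-D_{lj}$ is at most $D_{ji}$, and the term with $l=i$ equals $D_{ji}-C_{ij}$. A new cut on $(i,j)$ therefore has

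$$\varphi<\delta_i-\delta_j\le D_{ji}-C_{ij}/n.$$

It multiplies $C_{ij}$ by at most $1-1/n$, so $n$ cuts on this pair at least halve $C_{ij}$. By (3.3), the values taken after every $n$-th such cut, read backwards, form a separated sequence. Each period thus contains $O(n^3m_0)$ cuts.

Hence there are $n^{O(1)}$ rounds. Each has at most $2n+1$ trials. By Lemmas 2.2 and 2.3, each trial needs $n^{O(1)}$ queries and further operations. □

### 3.5. Dispensing with exponentials and logarithms

**Lemma 3.7.** *If (2.1) holds with $d^*=e$, then the solution can be found with $n^{O(1)}\sqrt{1+\kappa}$ arithmetic operations and comparisons.*

*Proof.* We fix $\delta=0$ and omit the cuts and Step 4. Each quantity in Lemma 2.3 that involves $c$ is a rational combination of logarithms of known positive numbers, with coefficients of polynomial length. We store these coefficients. The sign of such a combination is found by clearing denominators and comparing two products, which are computed by repeated squaring. It remains to answer a query without forming $2^{P_i}$.

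*Approximating the scaled problem.* Apply Gauss–Jordan elimination to the unscaled equations of the subproblem. In each row in turn, pivot on the coefficient that is largest in modulus after the scaling (2.6). This needs only sign tests of the above kind. Each step at most doubles the largest scaled coefficient of an earlier pivot row. Thus

$$\mathcal A=\{z:Az=\bar h\},$$

where $A$ contains an identity matrix and $|A_{ij}|\le2^n$. The case $\bar h=0$ is trivial, so we scale $\mathcal A$ to have $\|\bar h\|=1$.

By bisection with sign tests, compute rational $\tilde A$ and $\tilde h$ with entrywise error at most $\zeta$, keeping the identity matrix exact. The small number $\zeta$ is fixed below. Let $\Pi(x,s)=(s,x)$ and $\gamma=12Kn^2\zeta$. We run Algorithm 1 on

$$\mathcal A^\circ=\{z:\tilde A(I-\gamma\Pi)z=\tilde h\},$$

whose direction space is $(I+\gamma\Pi)\ker\tilde A$.

A vector $(u,v)\in\ker\tilde A$ of norm 1 is within $2n\zeta$ of $\ker A$, as one sees by correcting the coordinates of the identity columns. Hence $\Phi_K(uv)\ge-6Kn^2\zeta$. Its image under $I+\gamma\Pi$ has products $(1+\gamma^2)uv+\gamma(u^2+v^2)$, on which $\Phi_K$ is at least $-12Kn^2\zeta+\gamma=0$. So $\mathcal A^\circ$ has no witness, and Lemma 3.1 and part (b) of the proof of Lemma 3.2 apply to it.

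*The signs remain correct.* Every $z\in\mathcal A^\circ$ has $\|z\|\ge2^{-O(n)}$. Its distance from $\mathcal A$ is at most $\|Az-\bar h\|\le2^{O(n)}K\zeta\|z\|$. Choose $\zeta$, with $\log(1/\zeta)=O(n+\log K)$, so that this is at most $\rho^{-5}\|z\|$. After both spaces are scaled to make $\|\bar z\|=1$, the points $\bar z$, $y^1$ and $y^2$ lie within $\rho^{-4}$ of $\mathcal A$.

Moving these points into $\mathcal A$ changes each product in parts (a), (c) and (d) by at most $3(1+\nu)\rho^{-3}$. In those parts, $E\ge(1+\nu)\rho^{-2}$, so the change is at most $E$. Since $\mathcal A$ has no witness, (1.1) with $2E$ gives $F\le2KnE$. This is the inequality used in Lemma 3.2, whose conclusion therefore still holds. Lemmas 3.3 and 3.6 now apply as before. □

### 3.6. Iteration bound

We can now prove the main result, which concerns problem (P) without the assumptions made in Section 2.

**Theorem 3.8.** *There is an absolute constant $C$ with the following property. Given only the real data $Q,R,q$ of a $P_*(\kappa)$-HLCP with optimized handicap $\kappa^*$, one can deterministically find an exact solution, or correctly report that none exists,*

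*(i) with $O(n^C\sqrt{1+\kappa^*})$ arithmetic operations, comparisons, exponentials and logarithms; or*

*(ii) with $O(n^C\sqrt{1+\kappa})$ arithmetic operations and comparisons.*

*In each case, the same bound holds for the total number of interior-point iterations.*

*Proof.* **Standard form.** The matrix $Q-R$ is nonsingular, because $\Phi_{1+4\kappa}(-u^2)<0$ for $u\ne0$. By linearity of the determinant, we can replace its columns one at a time by the corresponding column of $Q$ or of $-R$ while keeping it nonsingular. Exchange $x_i$ and $s_i$ wherever a column of $Q$ was chosen. The new $R$ is nonsingular, and (P) becomes $s=Mx+h$ with the same $\kappa$ and $\kappa^*$.

**The regularized problem.** For $\eta>0$, the matrix $M+\eta I$ is a $P$-matrix. Otherwise, some $u\ne0$ would satisfy $u\,(Mu)\le-\eta u^2$, contradicting the $P_*(\kappa)$ property. It also inherits every inequality (2.1) that $M$ satisfies.

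To solve its LCP, run Algorithm 2 with the guesses $1,4,\dots,4^{n-1}$ for the parameter in (2.1). Abandon a guess if an operation is undefined or the bound from Lemmas 3.1 and 3.6 is exceeded. Every returned solution has been verified, and any guess above $\kappa^*$ succeeds. If all guesses fail, then $\kappa^*\ge4^{n-1}$, and we examine all $2^n\le2\sqrt{\kappa^*}$ complementary bases. In either case, we obtain a feasible complementary basis in $n^{O(1)}\sqrt{1+\kappa^*}$ operations. For (ii), use Lemma 3.7 and $\kappa$ in the same way.

**Choosing $\eta$.** Start with $\eta=1/4$, and let $J$ index the basic $x$-variables of the basis found. For the matrix $M+\tau I$, the basic variables of this basis have the form

$$f_i(\tau)/\det(M_{JJ}+\tau I).$$

The denominator is positive for $\tau>0$, and each $f_i$ is, up to sign, a minor of $[M+\tau I,h]$. Compute these polynomials by interpolation. If the lowest nonzero coefficient of every nonzero $f_i$ is positive, then the basis is feasible for all small $\tau>0$, and we stop.

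Otherwise, some $f_i(\tau)=\sum_{l\ge l_0}f_{il}\tau^l$ has $f_{il_0}<0$, although $f_i(\eta)\ge0$. Then $|f_{il_0}|\le2\eta\max_l|f_{il}|$, so

$$\psi:=\log\frac{\max_l|f_{il}|}{|f_{il_0}|}\ge\log\frac1\eta-1.$$

Repeat with $\eta:=2^{-2\psi-1}$, which is computed by arithmetic operations and comparisons. The first $\psi$ is at least 1, and each later one is at least twice its predecessor. All are $n^{O(1)}$-simple for the data $(M,h)$. By Lemma 3.5, we stop after $O(n^2\log n)$ repetitions.

**Passing to the limit.** We now have a rational function $x(\tau)$ that solves the regularized problem for all small $\tau>0$. If it has a finite limit as $\tau\downarrow0$, that limit gives a solution of (P).

Conversely, suppose that (P) has a solution $(x^*,s^*)$, and put $u=x(\tau)-x^*$. Complementarity gives $u\,(Mu)\le\tau\,x(\tau)(x^*-x(\tau))$. Hence

$$\Phi_{1+4\kappa}\big(x(\tau)(x^*-x(\tau))\big)\ge0.$$

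The entries of this vector are at most $\|x^*\|^2/4$, so by (1.1) they are bounded below uniformly in $\tau$. Thus $x(\tau)$ is bounded and, being rational, has a finite limit.

The existence and value of the limit are read off from the lowest coefficients of the polynomials. This completes the proof. □

## 4. EXAMPLES

The following examples compare theoretical bounds. We have not run numerical experiments.

**Example 4.1.** Consider

$$M=\begin{bmatrix}0&1\\-a&0\end{bmatrix},\qquad a\ge1.$$

The case $a=2$ is the first test matrix of [18]. The handicap is $(a-1)/4$, while $d=(a,1)$ shows that $\kappa^*=0$. More generally, $\kappa^*=0$ for $M=D_1M_0D_2$, where $D_1,D_2$ are positive diagonal matrices and $M_0+M_0^T$ is positive semidefinite. Theorem 3.8(i) solves all these problems exactly in $n^{O(1)}$ operations, without being given $D_1$ or $D_2$. The bound of [18] is unbounded on this class even for $n=2$.

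**Example 4.2.** Turn-based stochastic games with $n$ states, two actions per state and discount factor $\gamma$ give LCPs with handicap $O(n/(1-\gamma)^2)$ [8]. The IPM of [12] solves them with $O(n^{13/8}L/(1-\gamma))$ linear systems. Theorem 3.8(ii) needs $n^{O(1)}/(1-\gamma)$ operations for arbitrary real rewards and probabilities. Bounds of this form were known for strategy iteration [9]; here one follows from the handicap alone.

## 5. CONCLUDING REMARKS

We have shown that polynomially many short interior-point runs solve a $P_*(\kappa)$-HLCP exactly. In the unit-cost model with exponentials and logarithms, the total cost is a polynomial in $n$ times $\sqrt{1+\kappa^*}$. Without these two functions, it is a polynomial in $n$ times $\sqrt{1+\kappa}$.

We have not bounded the bit length of intermediate numbers, so we make no claim of strong polynomiality in the Turing model. Other questions left open are whether the exponent $C$ can be made small, and whether the exponent $1/2$ of the handicap can be lowered.
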